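# A Kraft Inequality for Valid Breakups of the Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coppersmith and Lee remove unwanted vertices of the $n$-cube by cropping off subcubes at pairwise Hamming distance at least two. We ask which lists of sizes such subcubes can have. We show that their total relative size falls short of $1/2$ by at least a constant multiple of an explicit isoperimetric sum. Conversely, a list occurs whenever its shortfall is at least a larger multiple of the same sum, plus a term exponentially small in the least codimension. Every list of total relative size at most $1/10$ occurs, and when all codimensions are at least $h$, the best such threshold is $1/2-\Theta(\sqrt{(\log h)/h})$. As an application, every finite source has an error-detecting prefix code whose average length is within $4.33$ bits of the entropy.

*Key words and phrases.* Cropping inequality, subcube, Kraft inequality, isoperimetry, prefix code.

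## Introduction

The polyhedral background for this paper is in [2, 8], and the analytic background is in [10].

Coppersmith and Lee [2] encode configurations as vertices of the cube $H_n=[0,1]^n$ and remove the unused vertices with cropping inequalities. Each inequality cuts off one subcube. If these subcubes are pairwise at Hamming distance at least two, then no fractional vertex appears, and the family is called a *valid breakup*. Given the number of unused vertices, they find a cheapest valid breakup for every strictly subadditive cost on the sizes of the subcubes.

Their optimization runs over the lists of sizes that valid breakups can have. We ask what those lists are. If the subcubes only had to be disjoint, Kraft's inequality [6] would give the answer: the relative sizes must sum to at most $1$. At distance two, one might expect the same answer with $1/2$ in place of $1$. This is right when all sizes are equal, but mixing sizes has a price.

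Suppose that we want $\mu_\ell$ subcubes of codimension $\ell\ge1$, and put $p_\ell=2^{1-\ell}\mu_\ell$. We prove (Theorem 2.3) that a valid breakup requires

$$\sum_\ell p_\ell+c\sum_\ell \frac{I(p_\ell)}{\sqrt\ell}\le 1,\qquad\text{where } I(p)=q\sqrt{\ln(e/q)},\quad q=\min\{p,1-p\},$$

and that one exists whenever

$$\sum_\ell p_\ell+C\sum_\ell \frac{I(p_\ell)}{\sqrt\ell}+\sum_{\ell:\,\mu_\ell>0}\ell\,2^{-3\ell/4}\le 1 .$$

Here $c$ and $C$ are positive absolute constants. The last sum cannot be omitted in general. It can be absorbed into $C$ if $2^{-\ell/2}\le p_\ell\le1-2^{-\ell/2}$ for each codimension that occurs.

The closest results in [2] are Lemma 2.1 there, which realizes lists of *distinct* sizes with total at most $1/4$, and Lemma 2.2 there, which bounds the room lost around one large subcube.

When every subcube fixes an initial segment of the coordinates, a valid breakup is a *2-bit Hamming prefix code*, also known as a Hamming–Huffman code. Work on these codes has concentrated on average length. Lin, Oliveira, Pinto, Sampaio and Szwarcfiter [9] relate them to minimum neighborhoods in the cube and optimize codes with two codeword lengths. Pessoa [11] gives a fast construction within $O(\log\log\log m)$ bits of the entropy for $m$ symbols, the best general bound that we know of. We replace this by an absolute constant (Corollary 2.11), with no claim about running time. Our necessary condition applies to subcubes in arbitrary position and in any dimension.

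We use several ideas of others. The construction peels off randomly centered Hamming balls, as Balogh, Mészáros and Wagner [1] did to bound the vertex integrity of the cube. Kozik and Żak [5] have shown that the resulting order $2^n\sqrt{(\log n)/n}$ is correct for that problem. A lower bound for separators does not directly apply here, since the complement of a valid breakup always contains at least half of the vertices. Our analytic estimates follow the semigroup method of Ledoux [7]. Square roots of boundary degrees come from Talagrand [12], and the device of assigning each boundary edge to either of its ends is from [4] (see also [3]). The main new steps are to extract a boundary from an arbitrary breakup (Lemma 2.5) and to add up the contributions of all codimensions without a logarithmic loss (Lemma 2.8).

## 1. The Problem

Let $N=\{1,\dots,n\}$ and $Q=\{0,1\}^n$. A tri-partition $(S,T,U)$ of $N$, with $U\neq N$, gives the cropping inequality

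$$\sum_{j\in S}(1-x_j)+\sum_{j\in T}x_j\ge1 .$$

The vertices that violate it form a subcube, called a *piece*. The piece *fixes* the coordinates in $S\cup T$, and its *level* is $|S\cup T|$. As in [2], a family of pieces is a *valid breakup* if

$$|S_i\cap T_j|+|T_i\cap S_j|\ge2\qquad\text{for all } i\ne j .$$

The left side is the Hamming distance between the two pieces. A piece that fixes exactly the first $\ell$ coordinates is described by its *address*, a word of length $\ell$.

A *profile* is a vector $(\mu_1,\dots,\mu_n)$ of nonnegative integers. It is *realizable* if some valid breakup has exactly $\mu_\ell$ pieces of level $\ell$, for each $\ell$. Our problem is to describe the realizable profiles.

The *mass* of a profile is $\nu=\sum_\ell\mu_\ell2^{-\ell}$. Realizable profiles have $\nu\le1/2$ (see Lemma 2.4), so we consider only such profiles.

Mass alone does not decide the question. For $n=4$, the sizes $2,2,2,1$ can be realized, while $4,2,1$ cannot [2]. For a lighter example, observe that a piece of level $2$ confines all other pieces to the opposite quarter of the cube, and that a piece of level $1$ allows no other piece. By induction on $j$, the levels

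$$2,\ 4,\ \dots,\ 2j,\ 2j+1,\ 2j+2\tag{1.1}$$

cannot be realized together. Their mass tends to $1/3$.

**Notation.** Let $J(q)=q\sqrt{\ln(e/q)}$, with $J(0)=0$. This function is increasing and concave on $[0,1]$. Hence $I(p)=\min\{J(p),J(1-p)\}$ is concave, and therefore subadditive. For a profile, put

$$p_\ell=2^{1-\ell}\mu_\ell,\qquad \lambda=1-2\nu=1-\sum_\ell p_\ell,$$

$$\Phi=\sum_\ell\frac{I(p_\ell)}{\sqrt\ell},\qquad E=\sum_{\ell:\,\mu_\ell>0}\ell\,2^{-3\ell/4}.$$

We call $\lambda$ the *slack*. All constants implied by $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

We write $x^i$ for the vertex $x$ with coordinate $i$ flipped, $x^{ij}$ for $(x^i)^j$, and similarly for sets of vertices. For a function $f$ on $Q$, put $\partial_if(x)=f(x)-f(x^i)$.

## 2. The Solution

We construct a breakup one level at a time. At level $\ell$ we choose a set of available words of length $\ell-1$ that has few available neighbors, and we append a parity bit to each chosen word. The neighbors account for all of the wasted space. Most of the work lies in showing that every other arrangement wastes a comparable amount.

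For $m\ge0$, let $\beta_r=\sum_{j\le r}\binom mj$. For $1\le d\le2^m$, take the largest $r\le m$ with $\beta_r\le d$, and define

$$\gamma_m(d)=\binom m{r+1}\Big/\beta_r,\qquad \Gamma_m(k)=\sum_{d=1}^k\gamma_m(d).$$

The function $\gamma_m$ is nonincreasing, because for each $i\ge1$ the ratio $\binom m{r+1-i}/\binom m{r+1}$ is nondecreasing in $r$.

**Lemma 2.1.** *Let $W\subseteq\{0,1\}^m$ and $0\le k\le|W|$. There is a set $V\subseteq W$ of size $k$ with at most $\Gamma_m(\min\{k,2^m-k\})$ neighbors in $W\setminus V$.*

*Proof.* We first obtain the bound $\Gamma_m(k)$, by induction on $k$. Let $k\ge1$, and take the largest $r\le m$ with $\beta_r\le k$. Around a uniformly random center, the ball of radius $r$ contains on average $2^{-m}\beta_r|W|$ points of $W$. The sphere of radius $r+1$ contains on average $\gamma_m(k)$ times as many.

So for some center, the ball meets $W$ in a set $V_0$ of size $k_0$, with $1\le k_0\le k$, and the sphere contains at most $k_0\gamma_m(k)$ points of $W$. Add to $V_0$ the $k-k_0$ points that induction provides in $W\setminus V_0$. The number of neighbors is at most $k_0\gamma_m(k)+\Gamma_m(k-k_0)\le\Gamma_m(k)$.

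For the other bound, put $k'=|W|-k\le2^m-k$ and $G=\lfloor\Gamma_m(k')\rfloor$. If $k'\le G$, then any $V$ will do. Otherwise, the first part gives $V'\subseteq W$ of size $k'-G$ with at most $G$ neighbors in $W\setminus V'$. At least $k$ points of $W$ are neither in $V'$ nor adjacent to it, and we choose $V$ among them. The neighbors of $V$ in $W\setminus V$ then lie in $W\setminus(V\cup V')$, which has $G$ points. □

**Lemma 2.2.** *If $m=\ell-1$ and $k=q2^m$ is an integer, with $0\le q\le1/2$, then*

$$2^{-\ell}\Gamma_m(k)\le \ell\,2^{-3\ell/4}+O\big(J(q)/\sqrt\ell\,\big).$$

*Proof.* We may assume $k\ge1$, so $m\ge1$. Always $\gamma_m(d)\le m/(r+1)$. Hence the terms with $d\le2^{m/4}$ contribute at most $\ell2^{\ell/4}$ to $\Gamma_m(k)$.

Let $2^{m/4}<d\le k$, so that $\beta_{r+1}>2^{m/4}$. The binary entropy of $1/25$ is less than $1/4$, so the entropy bound for binomial sums gives $r+1>m/25$. Thus $\gamma_m(d)<25$ and $\beta_r>d/26$.

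Let $u$ be the mean of $m-2|x|$ over the words $x$ of weight $|x|\le r$. The telescoping identity $\sum_{j\le r}(m-2j)\binom mj=(r+1)\binom m{r+1}$ gives $\gamma_m(d)=u/(r+1)$. By Jensen's inequality, $e^{\theta u}\le(2^m/\beta_r)e^{\theta^2m/2}$ for every $\theta$. Taking $\theta=u/m$ gives $u^2\le2m\ln(2^m/\beta_r)$. Therefore

$$\gamma_m(d)\le25\sqrt{2\ln(26\cdot2^m/d)/m}.$$

Finally, concavity of the square root and $k!\ge(k/e)^k$ give

$$\sum_{d\le k}\sqrt{\ln(26\cdot 2^m/d)}\le k\sqrt{\ln(26e/q)}=O(2^mJ(q)).\qquad\square$$

**PROCEDURE 1**

Given a profile, let $W_0$ consist of the empty word. For $\ell=1,\dots,n$, do the following.

1. If $|W_{\ell-1}|<\mu_\ell$, stop and report failure. Otherwise choose $V_\ell\subseteq W_{\ell-1}$ of size $\mu_\ell$ by Lemma 2.1.
2. Append to each word of $V_\ell$ the bit that makes its weight even. The resulting words are the addresses of the pieces of level $\ell$.
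3. Let $W_\ell$ consist of the one-bit extensions of words in $W_{\ell-1}$ that are at distance at least two from all of these addresses.

If the procedure does not fail, its output is valid. Indeed, addresses of equal length are distinct and have even weight, and an address longer than $\ell$ has its prefix of length $\ell$ in $W_\ell$.

**Theorem 2.3.** *There are absolute constants $c,C>0$ such that the following hold for every $n$ and every profile.*

1. *If $\lambda\ge C\Phi+E$, then* PROCEDURE 1 *realizes the profile.*
2. *If $\nu\le1/10$, then* PROCEDURE 1 *realizes the profile.*
3. *If the profile is realizable, then $\lambda\ge c\Phi$.*

*Proof.* Step 3 discards both extensions of each word of $V_\ell$. Apart from these, it discards only the odd extensions of the neighbors of $V_\ell$ in $W_{\ell-1}\setminus V_\ell$. Put $\mu_\ell^*=\min\{\mu_\ell,2^{\ell-1}-\mu_\ell\}$. At level $\ell$, the density of available words therefore drops by at most $p_\ell+2^{-\ell}\Gamma_{\ell-1}(\mu^*_\ell)$. Step 1 needs only density $p_\ell$. So the procedure succeeds if

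$$\sum_\ell\Big(p_\ell+2^{-\ell}\Gamma_{\ell-1}(\mu_\ell^*)\Big)\le1.\tag{2.1}$$

Together with Lemma 2.2, this proves the first clause.

For the second clause, take $m=\ell-1$ and $1\le j\le m$. Exactly $\binom{\ell-1}{j}$ values of $d$ satisfy $\beta_{j-1}\le d<\beta_j$. Each of them has $\gamma_m(d)\le\ell/j-1$, and hence

$$2+\gamma_m(d)\le8+(\ell-7j)_+/j,$$

where $u_+=\max\{u,0\}$. The left side of (2.1) is thus at most

$$8\nu+\sum_{j\ge1}\frac1j\sum_{\ell\ge1}\binom{\ell-1}j2^{-\ell}(\ell-7j)_+ .$$

The term $j=1$ equals $9/64$. For $j\ge2$, use $u_+\le(3/2)^u$ and $\sum_\ell\binom{\ell-1}j(3/4)^\ell=3^{j+1}$. These bound the $j$th term by $3\theta^j/j$, where $\theta=3(2/3)^7<0.176$. The total is at most

$$\frac8{10}+\frac9{64}+\frac{3\theta^2}{2(1-\theta)}<1.$$

The third clause needs several lemmas. Fix a valid breakup, and let $K$ be the union of its pieces. For $x\in K$, let $F(x)$ be the set of coordinates fixed by the piece of $x$, and let $\ell(x)=|F(x)|$. By validity, $x^i\in K$ exactly when $i\notin F(x)$, and then $x^i$ is in the same piece as $x$. For $y\notin K$, put

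$$D(y)=\{i:y^i\in K\},\qquad d(y)=|D(y)|.$$

**Lemma 2.4.**

(a) *If $y\notin K$ and $i\in D(y)$, then $D(y)\subseteq F(y^i)$. In particular, $d(y)\le\ell(y^i)$.*

(b) *Fix a linear order on $N$, and let $R$ be a subcube that is not contained in a piece. For $x\in K\cap R$, flip the first coordinate of $F(x)$ that is free in $R$. This defines an injection from $K\cap R$ to $R\setminus K$.*

*Proof.* (a) Clearly $i\in F(y^i)$. Suppose that $j\in D(y)\setminus F(y^i)$. Then $y^{ij}$ lies in the piece of $y^i$, and so does its neighbor $y^j\in K$. A subcube that contains $y^i$ and $y^j$ contains $y$, a contradiction.

(b) The coordinate exists, since otherwise $R$ would lie in the piece of $x$. Suppose that $y^i$ and $y^j$ are both sent to $y$. Then $i$ and $j$ are free in $R$, and by (a) both lie in $F(y^i)\cap F(y^j)$. Neither can precede the other, so $i=j$. □

Taking $R=Q$ shows that $\nu\le1/2$. Given an order on $N$, write $a(x)$ for the first element of $F(x)$.

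Two pieces have the same *type* if they fix the same set of coordinates and their values of $|S|$ have the same parity. We identify a type with the union $A$ of its pieces, and write $\ell_A$ for its level. With $a$ the common value of $a(x)$ on $A$, put

$$\hat A=A\cup A^a,\qquad p_A=2^{-n}|\hat A|=2^{1-n}|A|.$$

By Lemma 2.4(b), the sets $\hat A$ are pairwise disjoint. Membership in $\hat A$ depends only on the coordinates, other than $a$, that the pieces of $A$ fix.

A *boundary pair* of type $A$ is a pair $(x,i)$ with $x\in A$ and $x^i\notin\hat A$. Equivalently, with $a=a(x)$,

$$i\in F(x)\setminus\{a\}\quad\text{and}\quad x^{ia}\notin A.$$

Its *tail* is $x\in K$, and its *head* is $x^i\notin K$. Put $\Lambda=2^n\lambda$. The next lemma says that the slack pays for the boundary pairs.

**Lemma 2.5.** *We can choose the order on $N$, and declare some boundary pairs tail-charged and some others head-charged, so that the following hold.*

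(a) *If $\sigma(x)$ is the number of tail-charged pairs with tail $x$, then $\sum_{x\in K}\sqrt{\sigma(x)/\ell(x)}\le3\Lambda$.*

(b) *The heads of the head-charged pairs form a set $Y$ with $|Y|\le2\Lambda$.*

(c) *Give each boundary pair $(x,i)$ a nonnegative weight that depends only on $i$ and on the piece of $x$. Then the total weight is at most twice the weight of the charged pairs.*

*Proof.* Let $b(x)$ be the number of boundary pairs with tail $x$. Consider a boundary pair $(x,i)$, with $x$ in the piece $P$ and $a=a(x)$. Call it *open* if $x^{ia}\notin K$, and *nested* if $P^{ia}$ is contained in a piece.

If the pair is not nested, then Lemma 2.4(b), applied to $P^{ia}$, shows that $(x',i)$ is open for at least half of the vertices $x'\in P$. So, for weights as in (c),

$$\text{total weight}\le\text{nested weight}+2\cdot\text{open weight}.\tag{2.2}$$

*Choosing the order.* For $y\notin K$ and $i\in D(y)$, the pair $(y^i,i)$ is an open boundary pair exactly when $a(y^i)\notin D(y)$. By Lemma 2.4(a), this has probability $1-d(y)/\ell(y^i)$ under a uniformly random order. Moreover,

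$$\sum_{y\notin K}\sum_{i\in D(y)}\Big(\frac1{d(y)}-\frac1{\ell(y^i)}\Big)\le(2^n-|K|)-|K|=\Lambda .$$

We can therefore fix an order for which

$$\sum_{(x,i)\text{ open}}\frac1{d(x^i)}\le\Lambda.\tag{2.3}$$

Let $Y$ consist of the vertices $y\notin K$ with $d(y)\ge1$ that are the head of at least $d(y)/2$ open pairs. The open pairs with head in $Y$ are head-charged. The other open pairs, and all nested pairs, are tail-charged. Then (b) follows from (2.3), and (c) follows from (2.2). For (a), we treat the two kinds of tail-charged pairs separately.

*Case 1: $(x,i)$ is open and $y=x^i\notin Y$.* More than half of the indices $j\in D(y)$ have $a(y^j)\in D(y)$. Take such a $j$. Since $D(y)\subseteq F(x)$ and $a=a(x)\notin D(y)$, the coordinate $a$ strictly precedes $a(y^j)$. Thus $a\notin F(y^j)$, and $y^{ja}$ lies in the piece of $y^j$. That piece fixes $i$, so $x^{ja}=y^{jai}\notin K$. Hence $(x,j)$ is a boundary pair, and we conclude that $b(x)>d(y)/2$.

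*Case 2: $(x,i)$ is nested.* Say $x\in P$ and $P^{ia}\subseteq P'$, and let $F'$ be the set fixed by the piece $P'$. Then $F'\subseteq F(x)$. The pieces $P$ and $P'$ are distinct and can conflict only in coordinates $i$ and $a$, so validity gives $i,a\in F'$. In particular, $a$ is the first element of $F'$. Also $F'\ne F(x)$, since otherwise $P'=P^{ia}$ would have the type of $P$.

The subcube $R=(P')^{ia}$ strictly contains $P$, so it lies in no piece. Lemma 2.4(b) sends $x$ to some $x^k\in R\setminus K$, with $k\in F(x)\setminus F'$. Put $y=x^{ka}$. Then $y^i\in P'$ and $y^a\notin K$, so $(y^i,i)$ is an open pair. This pair determines $P'$, then $a$, $R$ and $x^k$, and finally $x$. Thus $(x,i)\mapsto(y^i,i)$ is an injection from nested pairs to open pairs.

We claim that $b(x)\ge d(y)$. Let $j\in D(y)$. Then $j\in F'\subseteq F(x)$ and $j\ne a$. If $x^{ja}=y^{jk}$ belonged to the type of $x$, then its piece would fix $k$, and we would have $y^j\notin K$. So $(x,j)$ is a boundary pair, which proves the claim.

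By (2.3), the sum of $1/b(x)$ is at most $2\Lambda$ over the pairs of Case 1, and at most $\Lambda$ over those of Case 2. Hence $\sum_{x:\,b(x)>0}\sigma(x)/b(x)\le3\Lambda$.

Next apply (2.2) with the weights $1/\ell(x)$. Using $\ell(x)\ge b(x)$ for nested pairs and $\ell(x)\ge d(x^i)$ for open pairs, we get $\sum_xb(x)/\ell(x)\le3\Lambda$. The Cauchy–Schwarz inequality now gives (a). □

We measure the boundaries by means of noise. Let $M_sf(z)$ be the mean of $f$ at the vertex obtained from $z$ by flipping each coordinate independently with probability $\varepsilon=(1-e^{-s})/2$. Let $f_A$ be the indicator of $\hat A$. Then

$$\sum_AM_sf_A\le1,\qquad|M_sf_A-f_A|\le s\ell_A/2.\tag{2.4}$$

For $s,t>0$, define

$$\Delta_A(s)=\sum_{z\in\hat A}\big(1-M_sf_A(z)\big),\qquad g_{A,t}=\sqrt t\int_0^{1/t}M_sf_A\,ds.$$

We use the small-set expansion theorem [10, §9.5]: if $B\subseteq Q$ has $q2^n$ vertices, then $2^{-n}\sum_{z\in B}M_s1_B(z)\le q^{2/(1+e^{-s})}$.

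**Lemma 2.6.**

(a) *For every $z\in Q$, we have $\sum_{A,i}(\partial_iM_sf_A(z))^2\le2/s$ and $\sum_{A,i}(\partial_ig_{A,t}(z))^2\le8$.*

(b) *The sum of $\partial_ig_{A,t}(x)$ over the boundary pairs $(x,i)$ of type $A$ equals $\sqrt t\,\Delta_A(1/t)$.*

(c) *Suppose that $p_A<1$, and put $q=\min\{p_A,1-p_A\}$ and $t_A=\ln(e/q)$. Then $2^nI(p_A)\le6\sqrt{t_A}\,\Delta_A(1/t_A)$. If $p_A\le1/2$, then also $|A|\le2\Delta_A(1)$.*

*Proof.* (a) Apply the noise to $z$. Let $u_i$ and $v_i$ be the means of $f_A$ given that coordinate $i$ is, respectively, unflipped and flipped. Then $\partial_iM_sf_A(z)=(1-2\varepsilon)(u_i-v_i)$. The standardized flip indicators are orthonormal, and the coefficient of $f_A$ on the $i$th one is $\sqrt{\varepsilon(1-\varepsilon)}\,(v_i-u_i)$. Bessel's inequality gives

$$\sum_i(\partial_iM_sf_A(z))^2\le\frac{(1-2\varepsilon)^2}{\varepsilon(1-\varepsilon)}M_sf_A(z)=\frac{4M_sf_A(z)}{e^{2s}-1}\le\frac2sM_sf_A(z).$$

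Now sum over $A$ and use (2.4). The second bound follows by Minkowski's inequality, since $\sqrt t\int_0^{1/t}\sqrt{2/s}\,ds=\sqrt8$.

(b) We have $\frac d{ds}M_sf=-\frac12\sum_i\partial_iM_sf$. Therefore

$$\sqrt t\,\Delta_A(1/t)=\frac12\sum_{z\in\hat A}\sum_i\partial_ig_{A,t}(z).$$

The terms with $z^i\in\hat A$ cancel in pairs. The others come from $z=x$ and $z=x^a$, where $(x,i)$ is a boundary pair. These two terms are equal, because $g_{A,t}$ does not depend on coordinate $a$.

(c) The value of $\Delta_A(s)$ is unchanged if $\hat A$ is replaced by its complement. So small-set expansion gives

$$\Delta_A(s)\ge2^nq\big(1-q^{\tanh(s/2)}\big).$$

For $s=1/t_A<0.6$, we have $\tanh(s/2)\ge0.48s$ and $s\ln(1/q)\ge0.4$. The last factor is then at least $1-e^{-0.192}>1/6$. For $s=1$, it is at least $1-2^{-0.46}>1/4$, and $2^nq=2|A|$ when $p_A\le1/2$. □

Let $\mathcal T=\{1,2,4,\dots\}$. We will repeatedly use the fact that, for every $d\ge1$,

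$$\sum_{t\in\mathcal T}\min\{t/d,\,d/t\}^{1/4}=O(1).\tag{2.5}$$

One difficulty remains. A vertex of $Y$ can be the head of pairs of many types. Lemma 2.6(a) controls this when all types use the same $t$, whereas Lemma 2.6(c) needs a different $t_A$ for each type. We first prove an estimate with common values of $t$, and then use it to move the shared charges to the tails.

**Lemma 2.7.** $\displaystyle\sum_A\ \sum_{t\in\mathcal T,\ t\le2\ell_A}(t/\ell_A)^{3/4}\Delta_A(1/t)=O(\Lambda).$

*Proof.* Give a boundary pair $(x,i)$ of type $A$ the weight

$$\sum_{t\in\mathcal T,\ t\le2\ell_A}t^{1/4}\ell_A^{-3/4}\,|\partial_ig_{A,t}(x)|.$$

This depends only on $i$ and on the piece of $x$. By Lemmas 2.6(b) and 2.5(c), it suffices to show that the charged pairs have weight $O(\Lambda)$.

By Lemma 2.6(a) and Cauchy–Schwarz, the tail-charged pairs with tail $x$ have weight $O(\sqrt{\sigma(x)/\ell(x)})$. By Lemma 2.5(a), their total weight is $O(\Lambda)$.

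Now fix $y\in Y$ and $t\in\mathcal T$, and write $d=d(y)$. At most $d$ pairs have head $y$. Those whose weight involves $t$ have $\ell_A\ge\max\{d,t/2\}$. Since $|\partial_ig_{A,t}(x)|=|\partial_ig_{A,t}(y)|$, Lemma 2.6(a) bounds their contribution for this $t$ by

$$\sqrt{8d}\;t^{1/4}\max\{d,t/2\}^{-3/4}.$$

By (2.5), the sum over $t$ is $O(1)$. Finally, $|Y|\le2\Lambda$. □

**Lemma 2.8.** $\displaystyle\sum_A I(p_A)/\sqrt{\ell_A}=O(\lambda).$

*Proof.* If some $p_A=1$, then $A$ is the only type and the sum is zero. Otherwise, give a boundary pair $(x,i)$ of type $A$ the weight $|\partial_ig_{A,t_A}(x)|/\sqrt{\ell_A}$. By Lemmas 2.6(b), 2.6(c) and 2.5(c), it again suffices to show that the charged pairs have weight $O(\Lambda)$. Lemma 2.6(a) gives the following bound.

(∗) Any $m$ pairs of one type $A$, with a common tail or a common head, have total weight at most $\sqrt{8m/\ell_A}$.

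With Lemma 2.5(a), this disposes of the tail-charged pairs. At most one type has $p_A>1/2$. By (∗) and Lemma 2.4(a), its head-charged pairs have weight at most $\sqrt8\,|Y|$. From now on, we consider only types with $p_A\le1/2$, and only head-charged pairs.

For $x\in A$, let $\tau(x)$ be the least $t\in\mathcal T$ such that $M_{1/t'}f_A(x)\ge3/4$ for all $t'\in\mathcal T$ with $t'\ge t$. It exists by (2.4). If $\tau(x)=2t$ with $t\in\mathcal T$, then $M_{1/t}f_A(x)<3/4$. This forces $t<2\ell_A$, and it holds for at most $4\Delta_A(1/t)$ vertices of $A$. At most $|A|\le2\Delta_A(1)$ vertices of $A$ have $\tau(x)=1$. So Lemma 2.7 gives

$$\sum_x\big(\tau(x)/\ell(x)\big)^{3/4}=O(\Lambda).\tag{2.6}$$

The *scale* of a pair of type $A$, with tail $x$ and head $y$, is the least $t\in\mathcal T$ such that

$$t\ge\tau(x)\quad\text{and}\quad M_{1/t}f_A(y)\le1/2.$$

It exists by (2.4), because $y\notin\hat A$. A pair $(x,i)$ of scale $t$ has $|\partial_iM_{1/t}f_A(y)|\ge1/4$. So Lemma 2.6(a) shows that

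$$\text{at most }\min\{32t,d(y)\}\text{ pairs have head }y\text{ and scale }t.\tag{2.7}$$

*Case 1: pairs whose scale $t$ exceeds $\tau(x)$.* For such a pair, $M_{2/t}f_A(y)>1/2$. By (2.4), only one type $A$ can satisfy this for given $y$ and $t$, and that type has $\ell_A>t/2$. Also $\ell_A\ge d(y)$. By (∗) and (2.7), the pairs of this case with head $y$ and scale $t$ have weight at most

$$\sqrt{\frac{8\min\{32t,d(y)\}}{\max\{d(y),t/2\}}}.$$

By (2.5), the sum over $t$ is $O(1)$. The total over $y\in Y$ is $O(\Lambda)$.

*Case 2: pairs whose scale equals $\tau(x)$.* Let $m(x)$ be the number of these with tail $x$. By (∗) and the arithmetic–geometric mean inequality, their weight is at most

$$\sqrt{\frac{8m(x)}{\ell(x)}}\le\sqrt2\left[\Big(\frac{\tau(x)}{\ell(x)}\Big)^{3/4}+\frac{m(x)}{\tau(x)^{3/4}\,\ell(x)^{1/4}}\right].$$

The first terms sum to $O(\Lambda)$, by (2.6). View the second terms as a sum over pairs, and group the pairs by head and scale. Since $\ell(x)\ge d(y)$, (2.7) and (2.5) bound this sum by

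$$\sum_{y\in Y}\sum_{t\in\mathcal T}\frac{\min\{32t,d(y)\}}{t^{3/4}\,d(y)^{1/4}}=O(|Y|)=O(\Lambda).\qquad\square$$

We can now finish the proof of Theorem 2.3. The numbers $p_A$ of the types of level $\ell$ sum to $p_\ell$. Since $I$ is subadditive, $\Phi\le\sum_AI(p_A)/\sqrt{\ell_A}$, and Lemma 2.8 gives the third clause. □

**Remark.** If $2^{-\ell/2}\le p_\ell\le1-2^{-\ell/2}$ whenever $\mu_\ell>0$, then $E=O(\Phi)$. For such profiles, the necessary and the sufficient condition differ only in the constant.

In general, $E$ cannot be dropped. Take one piece of level $h\ge 3$, and let all other pieces be single vertices, with $n\ge h^3$. The large piece and its neighbors occupy a fraction $(h+1)2^{-h}$ of the cube, and at most half of the rest can be used. So realizability requires $\lambda\ge(h-1)2^{-h}$. The profile of this form with $\lambda=(h-2)2^{-h}$ is therefore not realizable, although it has $\Phi=O(2^{-h})$.

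We close with three consequences. Let $\rho_h$ be the supremum of the numbers $\rho\le1/2$ such that, in every dimension, every profile with mass at most $\rho$ and with no level below $h$ is realizable.

**Corollary 2.9.** *As $h\to\infty$,*

$$\rho_h=\frac12-\Theta\left(\sqrt{\frac{\log h}h}\right).$$

*The lower bound is achieved by* PROCEDURE 1.

*Proof.* By considering $p\ge\ell^{-2}$ and $p<\ell^{-2}$ separately, we get $J(p)\le(p+\ell^{-2})\sqrt{\ln(e\ell^2)}$. So every profile with no level below $h$ has $C\Phi+E=O(\sqrt{(\log h)/h})$. Theorem 2.3(1) gives the lower bound.

For the upper bound, put $\lambda_0=\frac c4\sqrt{(\ln h)/h}$, and take $\mu_\ell=\lfloor2^{\ell-1}(1-\lambda_0)/h\rfloor$ for $h\le\ell<2h$, with no other pieces. Then $\lambda_0\le\lambda\le\lambda_0+2^{2-h}$. For large $h$, each of these $h$ levels has $1/(2h)\le p_\ell\le1/h$, so

$$c\Phi\ge c\sqrt{(\ln h)/(8h)}>\lambda .$$

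By Theorem 2.3(3), the profile is not realizable. Its mass is at most $(1-\lambda_0)/2$. □

Theorem 2.3(2) and example (1.1) give $1/10\le\rho_1\le1/3$. We do not know the exact value of $\rho_1$.

The optimal breakups of [2] are built from parallel blocks of one parity. Lemma 2.8 shows that every sufficiently dense breakup, optimal or not, is close to one of this form.

**Corollary 2.10.** *A nonempty valid breakup with slack $\lambda$, and with all levels at most $L$, has a type $A$ with $2^{-n}|A|\ge\frac12-O(\lambda\sqrt L)$.*

*Proof.* Lemma 2.8 gives $\sum_A\min\{p_A,1-p_A\}=O(\lambda\sqrt L)$. If some $p_A>1/2$, then we are done. Otherwise $1-\lambda=O(\lambda\sqrt L)$. Then $\lambda\sqrt L$ is bounded below by a positive constant, and the assertion is trivial. □

Finally, a 2-bit Hamming prefix code is a set of binary words, any two of which differ in at least two of the positions where both are defined. These are exactly the sets of addresses of valid breakups.

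**Corollary 2.11.** *Let $\pi_1,\dots,\pi_m$ be a positive probability distribution with entropy $\mathcal H$ bits. There is a 2-bit Hamming prefix code for it with average length less than $\mathcal H+4.33$. If all $\pi_i\le2^{-h}$, where $h\ge2$, then there is one with average length at most $\mathcal H+2+O(\sqrt{(\log h)/h})$.*

*Proof.* The lengths $\lceil\log_2(1/(\rho\pi_i))\rceil$ form a profile of mass at most $\rho$, and their average is less than $\mathcal H+1+\log_2(1/\rho)$. For the first assertion, take $\rho=1/10$ and use Theorem 2.3(2). For the second, the first assertion lets us assume that $h$ is large. All lengths are at least $h$, so by Corollary 2.9 we may take $\rho=\frac12-O(\sqrt{(\log h)/h})$. □
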